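# On the strict convexity and smoothness of second conjugates in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the separable real Banach spaces $X$ on which some convex function, bounded on bounded sets, has a strictly convex second conjugate on $X^{**}$. They are exactly the spaces which omit one explicit configuration of vectors and functionals, called a parity tree. The same condition characterizes the existence of an equivalent norm with strictly convex bidual norm, and of one with Gâteaux smooth dual norm. One level higher, a separable space $X$ can be renormed so that its bidual is smooth, or so that its third dual is strictly convex, if and only if $X^*$ is separable and contains no parity tree. This covers all spaces with separable bidual. Finally, we construct a separable space whose dual has an equivalent Fréchet smooth norm but no equivalent Gâteaux smooth dual norm.

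**Keywords** Biconjugate · Bidual norm · Convex function · Gâteaux differentiability · Renorming · Strict convexity

**Mathematics Subject Classification** 46B03 · 46B10 · 46N10 · 52A41

## 1 Introduction

Let $X$ be a real Banach space. Conjugating a continuous convex function $f$ first for the dual system $(X,X^*)$ and then for $(X^*,X^{**})$ produces an extension $f^{**}$ of $f$ to the bidual. By the work of Fitzpatrick and Simons [8] and of Zălinescu [23], this extension respects sums, maxima, convolutions and compositions with linear operators, under the usual qualification conditions. It need not respect regularity. Borwein and Vanderwerff [1] showed that it always preserves continuity precisely when $X$ is a Grothendieck space. For strict convexity and smoothness, even the existence of one norm with a regular second conjugate is a restriction on $X$.

For separable spaces the two ends of the scale are classical. One can always renorm $X$ so that $X^*$ is strictly convex and $X$ is smooth [4]. If $X$ is not reflexive, its third dual is never smooth and its fourth dual is never strictly convex (see [6,18]). Four properties lie in between: smoothness of $X^*$, strict convexity of $X^{**}$, smoothness of $X^{**}$ and strict convexity of $X^{***}$. Necessary conditions, sufficient conditions and examples can be found in [10,11,13,17,18,20]. As far as we know, no isomorphic characterization was available for any of the four.

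We characterize all four, for separable spaces, by a single forbidden configuration. Let $T$ be the set of nonempty finite sequences of positive integers, and write $s|j:=(s_1,\dots,s_j)$. A *parity tree* in $X$ consists of bounded families $(x_s)_{s\in T}\subset X$ and $(x_s^*)_{s\in T}\subset X^*$ and of real numbers $a<b$ such that, for $s=(s_1,\dots,s_n)$ and $1\le j\le n$,

$$
\langle x_{s|j},x_s^*\rangle\ \begin{cases}>b&\text{if }\min\{s_j,\dots,s_n\}\text{ is even},\\ <a&\text{if }\min\{s_j,\dots,s_n\}\text{ is odd}.\end{cases}\tag{1}
$$

For separable $X$, each of the first two properties can be obtained by renorming if and only if $X$ contains no parity tree (Theorem 1). Each of the last two can be obtained if and only if $X^*$ is separable and contains no parity tree (Theorem 2). Theorem 3 shows that a parity tree may be present in a separable space whose bidual has a locally uniformly rotund dual norm. Thus it is strictly harder to find a strictly convex second conjugate than a strictly convex dual norm on $X^{**}$. The calculus of [23] is used throughout.

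## 2 Notation and preliminary results

We identify $X$ with its canonical image in $X^{**}$. The closed unit ball of $X$ is $B_X$, the indicator function of $A\subset X$ is $\iota_A$, and $\overline A^{w^*}$ is the weak* closure of $A$ in $X^{**}$. A *segment* always has distinct endpoints. A norm is *strictly convex* if its unit sphere contains no segment, and *smooth* if it is Gâteaux differentiable away from $0$. A norm whose dual norm is strictly convex is smooth. The length of a sequence $s$ is $|s|$, and $s^\frown l$ is obtained by appending $l$ to $s$.

As usual, $\Gamma(X)$ is the class of proper lower semicontinuous (lsc) convex functions on $X$. By $\mathcal C(X)$ we denote the class of real-valued convex functions which are bounded on bounded sets; they are continuous. For $f\in\Gamma(X)$,

$$
f^*(x^*):=\sup_{x\in X}[\langle x,x^*\rangle-f(x)],\qquad f^{**}(u):=\sup_{x^*\in X^*}[\langle x^*,u\rangle-f^*(x^*)]\quad(u\in X^{**}).
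$$

The function $f^{**}$ is $w^*$-lsc and extends $f$. The subdifferential $\partial f^*(x^*)$ is taken in $X^{**}$, so it is the set of minimizers of $f^{**}-\langle x^*,\cdot\rangle$.

By [23, Prop. 3], for $f\in\Gamma(X)$ and $u\in X^{**}$ there is a net $(x_i)\subset X$ which $w^*$-converges to $u$ and satisfies $\|x_i\|\to\|u\|$ and $f(x_i)\to f^{**}(u)$. In particular, $f^{**}(u)$ is the $w^*$-lower limit of $f$ at $u$. For $f,g\in\mathcal C(X)$ and $r>0$ it follows that $f^{**}\in\mathcal C(X^{**})$ and

$$
(e^f)^{**}=e^{f^{**}},\qquad \sup_{\|u\|<r}|f^{**}(u)-g^{**}(u)|\le\sup_{\|x\|<r}|f(x)-g(x)|.\tag{2}
$$

If $f\in\mathcal C(X)$, $g\in\Gamma(X)$ and $C\subset X$ is nonempty and convex, then by [23, Prop. 6 and (7)]

$$
(f+g)^{**}=f^{**}+g^{**},\qquad (\iota_C)^{**}=\iota_{\overline C^{w^*}}.\tag{3}
$$

A function and its second conjugate have the same infimum, so (3) gives

$$
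\inf_C f=\inf_{\overline C^{w^*}}f^{**}.\tag{4}
$$

For the same $f$ and $g$ one has $(f+g)^*=f^*\Box g^*$, with exact convolution [22, Th. 2.8.7]. A subgradient of an exact convolution is a subgradient of each term at the corresponding point. Hence

$$
\forall x^*\in X^*\ \ \exists x_1^*\in X^*:\quad \partial(f+g)^*(x^*)\subset\partial f^*(x_1^*).\tag{5}
$$

We also use repeatedly that the $w^*$-closed convex hull of a $w^*$-compact set $L$ in a dual space consists of the barycenters of the Radon probabilities on $L$.

**Lemma 1** *Let $(f_n)\subset\mathcal C(X)$. Assume that on every segment of $X^{**}$ some $f_n^{**}$ is nonconstant. Then there is $f\in\mathcal C(X)$ with $f^{**}$ strictly convex. If $X$ is a dual space and all $f_n$ are $w^*$-lsc, then $f$ can be taken $w^*$-lsc.*

*Proof* Choose $c_n>0$ with $c_ne^{f_n}\le2^{-n}$ on $nB_X$ and put $f:=\sum_n c_ne^{f_n}$. By (2) and (3), $f^{**}=\sum_n c_ne^{f_n^{**}}$. Suppose that $f^{**}$ is affine on a segment. Then so is each term. For $\varphi:=f_n^{**}$ and any $u,v$ in this segment,

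$$
\tfrac12\big(e^{\varphi(u)}+e^{\varphi(v)}\big)=e^{\varphi((u+v)/2)}\le e^{(\varphi(u)+\varphi(v))/2},
$$

whence $\varphi(u)=\varphi(v)$. This contradicts the hypothesis. The last assertion is clear from the definition of $f$. □

**Lemma 2** *If $f\in\mathcal C(X)$ and $f^{**}$ is strictly convex, then $X$ has an equivalent norm whose bidual norm is strictly convex. If $X$ is a dual space and $f$ is $w^*$-lsc, this norm can be taken to be a dual norm.*

*Proof* Put $h(x):=f(x)+f(-x)-2f(0)+\|x\|$. Then $B:=\{h\le1\}$ is the unit ball of an equivalent norm, and it is $w^*$-closed in the second situation. The lower limit formula and $h(0)=0$ give $\overline B^{w^*}=\{h^{**}\le1\}$. By (3), $h^{**}$ is strictly convex. So $h^{**}<1$ at the midpoint of any segment in $\overline B^{w^*}$, and this midpoint is an interior point because $h^{**}$ is continuous. □

The Odell–Rosenthal theorem [14] states that if $X$ is separable and contains no isomorphic copy of $\ell_1$, then every element of $X^{**}$ is the $w^*$-limit of a bounded sequence in $X$. It has the following well-known consequence.

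**Lemma 3** *Let $X$ be separable and contain no copy of $\ell_1$. Let $L\subset X^*$ be nonempty and $w^*$-compact, and put $s_L(x):=\max_{x^*\in L}\langle x,x^*\rangle$. Then $s_L^{**}(u)=\sup_{x^*\in L}\langle x^*,u\rangle$ for all $u\in X^{**}$.*

*Proof* The function $s_L^*$ is the indicator of the $w^*$-closed convex hull of $L$. Let $x^*$ be the barycenter of a probability $\mu$ on $L$. Dominated convergence along a bounded sequence converging to $u$ gives $\langle x^*,u\rangle=\int_L\langle\cdot,u\rangle\,d\mu\le\sup_L\langle\cdot,u\rangle$. □

## 3 The biconjugates on a space containing a parity tree

In a parity tree, a block of large entries followed by a smaller entry $k$ acquires the parity of $k$. So we can first look for a point where a convex function is small, and decide afterwards on which side of $[a,b]$ it lies.

**Proposition 1** *Assume that $X$ contains a parity tree. Then for every $f\in\mathcal C(X)$ the function $f^{**}$ is constant on some segment.*

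*Proof* Let $(q_k)_{k\ge1}$ be a sequence of rationals in which every rational occurs at infinitely many even places and at infinitely many odd places. We construct finite sequences $s^k$, each extending the preceding one, starting with $s^0:=\emptyset$. Write $n_k:=|s^k|$.

Given $s^{k-1}$, call $k$ *successful* if there are a proper extension $t$ of $s^{k-1}$, all of whose new entries are at least $k$, and a point

$$
y_k\in\operatorname{conv}\{x_{t|j}\mid n_{k-1}<j\le|t|\}\quad\text{with}\quad f(y_k)<q_k.
$$

In that case fix such $t$ and $y_k$, and put $s^k:=t^\frown k$. Otherwise put $s^k:=(s^{k-1})^\frown k$.

Let $\sigma$ be the infinite sequence extending all $s^k$. Its entries after position $n_{k-1}$ are at least $k$, and $\sigma_{n_k}=k$. Hence $\min\{\sigma_j,\dots,\sigma_n\}=k$ whenever $n_{k-1}<j\le n_k\le n$. Let $x^*$ be a $w^*$-cluster point of $(x^*_{\sigma|n})_n$. By (1), for successful $k$,

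$$
\langle y_k,x^*\rangle\ge b\ \text{ if $k$ is even},\qquad \langle y_k,x^*\rangle\le a\ \text{ if $k$ is odd}.\tag{6}
$$

Put $C_k:=\operatorname{conv}\{x_{\sigma|j}\mid j>n_{k-1}\}$ and $D:=\bigcap_k\overline{C_k}^{w^*}$. The set $D$ is nonempty, convex and $w^*$-compact. Let $m:=\min_Df^{**}$. If $q_k>m$, then $\inf_{C_k}f<q_k$ by (4), so a sufficiently long initial part of $\sigma$ shows that $k$ is successful.

Choose even integers $k_1<k_2<\cdots$ with $q_{k_i}>m$ and $q_{k_i}\to m$, and let $v$ be a $w^*$-cluster point of $(y_{k_i})$. Then $v\in D$ and $f^{**}(v)\le m$, while $\langle x^*,v\rangle\ge b$ by (6). Odd integers give in the same way $u\in D$ with $f^{**}(u)\le m$ and $\langle x^*,u\rangle\le a$. Thus $u\ne v$ and $f^{**}=m$ on $[u,v]$. □

The construction of $\sigma$ follows the pattern of Friedberg's jump inversion argument [9]. The parity tree itself was suggested by the Pawlikowski function, the minimal obstruction in Solecki's dichotomy for countably continuous functions [19]. No result of those papers is used here.

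## 4 The biconjugates on a space without parity trees

We now prove that in separable spaces there is no other obstruction.

**Proposition 2** *Let $X$ be separable and contain no parity tree. Then there is $f\in\mathcal C(X)$ with $f^{**}$ strictly convex.*

*Proof* If $X$ contained $\ell_1$, we could assign distinct vectors of the unit vector basis to the nodes of $T$, and the Hahn–Banach theorem would give bounded functionals satisfying (1). So Lemma 3 applies to $X$. We assume that no $f\in\mathcal C(X)$ has a strictly convex second conjugate, and we construct a parity tree.

*Step 1. Negligible sets.* Let $M$ be the Cantor set and let $\rho:M\to(B_{X^*},w^*)$ be a continuous surjection. Each $M^k$ has countably many clopen sets, and they form a base. For $w\in X^{**}$, $p=(p_1,\dots,p_k)\in M^k$ and compact $L\subset M^k$, put

$$
w[p]:=\big(\langle\rho(p_i),w\rangle\big)_{i\le k}\in\mathbb R^k,\qquad \Delta(L,w):=\overline{\operatorname{conv}}\{w[p]\mid p\in L\}.
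$$

For $L\ne\emptyset$ and $\lambda\in\mathbb Q^k$, let $f_{L,\lambda}(x):=\max_{p\in L}\lambda\cdot x[p]$. This function belongs to $\mathcal C(X)$, and Lemma 3 gives

$$
f_{L,\lambda}^{**}(w)=\max\{\lambda\cdot z\mid z\in\Delta(L,w)\}.\tag{7}
$$

For rationals $a<b$, let $\Xi$ be the set of triples $\xi=(u,v,t)\in B_{X^{**}}\times B_{X^{**}}\times M$ with $u[t]<a$ and $v[t]>b$. Call a subset of $\Xi$ *negligible* if there is a countable family $\mathcal F\subset\mathcal C(X)$ such that, for each $(u,v,t)$ in the subset, some $f^{**}$ with $f\in\mathcal F$ is nonconstant on $[u,v]$. Subsets and countable unions of negligible sets are negligible.

If $\Xi$ were negligible for all rational $a<b$, then the corresponding functions $f$ and their dilations $f(\cdot/n)$ would satisfy the hypothesis of Lemma 1, contrary to our assumption. So we fix $a<b$ for which $\Xi$ is not negligible. Put

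$$
I_k:=(b,\infty)\ \text{ for even }k,\qquad I_k:=(-\infty,a)\ \text{ for odd }k,\qquad O_k:=I_1\times\dots\times I_k.
$$

*Step 2. A sequence of compact sets.* We define compact sets $G_k\subset M^k$ and sets $H_k(\xi)\subset G_k$, for $\xi\in\Xi$, by recursion. The sets $M^0$ and $O_0:=\mathbb R^0$ have one point, and $G_0:=H_0(\xi):=M^0$. For $k\ge1$ and clopen $V\subset M^k$, put

$$
\Xi_k(V):=\{\xi=(u,v,t)\in\Xi\mid (H_{k-1}(\xi)\times\{t\})\cap V\ne\emptyset\}.
$$

Let $G_k$ be the complement of the union of all clopen $V$ for which $\Xi_k(V)$ is negligible. For $\xi=(u,v,t)$, let $H_k(\xi)$ be the set of $p\in G_k$ for which there are a clopen neighborhood $V$ of $p$ and an open half-space $S\subset\mathbb R^k$ such that

$$
u[p],v[p]\in S\quad\text{and}\quad S\cap\Delta(G_k\cap V,u)\subset O_k.\tag{8}
$$

Since $G_{k-1}\times M$ is closed and contains all the sets $H_{k-1}(\xi)\times\{t\}$, we have

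$$
G_k\subset G_{k-1}\times M.\tag{9}
$$

Let $\Xi_0$ consist of those $\xi=(u,v,t)\in\Xi$ such that, for all $k\ge1$:

(i) $H_{k-1}(\xi)\times\{t\}\subset G_k$;

(ii) for every clopen $V\subset M^k$, the set $\Delta(G_k\cap V,w)$ does not depend on $w\in[u,v]$.

If (i) fails, then $\xi$ belongs to one of the countably many negligible sets $\Xi_k(V)$. If (ii) fails, then by (7) one of the countably many functions $f^{**}_{G_k\cap V,\lambda}$ is nonconstant on $[u,v]$. So $\Xi\setminus\Xi_0$ is negligible, and every nonnegligible set meets $\Xi_0$. It follows that

$$
A_k:=\bigcup_{\xi=(u,v,t)\in\Xi_0}H_{k-1}(\xi)\times\{t\}
$$

is a dense subset of $G_k$, and that $G_1\ne\emptyset$.

Let $p=(h,t)\in A_k$ come from $\xi=(u,v,t)\in\Xi_0$. By (8) and (ii), both $u[h]$ and $v[h]$ belong to $O_{k-1}$. Hence $u[p]\in O_k$ if $k$ is odd, and $v[p]\in O_k$ if $k$ is even. By Goldstine's theorem,

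$$
\forall p\in A_k\ \ \exists x\in B_X:\quad x[p]\in O_k.\tag{10}
$$

*Step 3. The last coordinate can be repeated.* We claim that, for $k\ge1$,

$$
(p_1,\dots,p_k)\in G_k\ \Longrightarrow\ (p_1,\dots,p_k,p_k)\in G_{k+1}.\tag{11}
$$

By density we may assume that $p=(h,t)$, where $\xi=(u,v,t)\in\Xi_0$ and $h\in H_{k-1}(\xi)$. Since $H_k(\xi)\times\{t\}\subset G_{k+1}$, it is enough to show that $p$ lies in the closure of $H_k(\xi)$.

For a set $L$ of the form $G_l\cap V$ with $V$ clopen, write $\Delta(L)$ for the common value in (ii). We shall use the following fact twice.

(E) *If $e$ is an extreme point of $\Delta(L)$, there are $h^n\in L$ with $u[h^n]\to e$ and $v[h^n]\to e$.*

Indeed, let $w:=(u+v)/2$. An extreme point of $\Delta(L,w)$ lies in the closure of $\{w[h']\mid h'\in L\}$, so $w[h^n]\to e$ for some $h^n\in L$. Along a subsequence, $u[h^n]$ and $v[h^n]$ converge to points of $\Delta(L)$ whose midpoint is $e$. Both limits therefore equal $e$.

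Let $V\subset M^{k-1}$ and $W\subset M$ be clopen neighborhoods of $h$ and $t$. If $k\ge2$, we shrink $V$ so that (8) holds for $h\in H_{k-1}(\xi)$ with this $V$ and some half-space $S$. Put

$$
\Delta':=\Delta(G_{k-1}\cap V),\qquad \Delta:=\Delta(G_k\cap(V\times W)),
$$

where $\Delta':=\mathbb R^0$ if $k=1$. By (9), $\Delta\subset\Delta'\times\mathbb R$.

We first find an extreme point $e$ of $\Delta'$ such that

$$
e\in O_{k-1},\qquad (e,u[t])\in\Delta,\qquad (e,v[t])\in\Delta.\tag{12}
$$

For $k=1$ this is immediate from (i) and (ii). For $k\ge2$, the half-space $S$ meets $\Delta'$, so it contains an extreme point $e$ of $\Delta'$, and $e\in O_{k-1}$ by (8). Take $h^n\in G_{k-1}\cap V$ as in (E). For large $n$ we have $u[h^n],v[h^n]\in S$, so the same $V$ and $S$ show that $h^n\in H_{k-1}(\xi)$. By (i), $(h^n,t)\in G_k\cap(V\times W)$. Letting $n\to\infty$ gives (12).

The set $\Delta\cap(\{e\}\times\mathbb R)$ is a face of $\Delta$. By (12) it equals $\{e\}\times[\alpha,\beta]$ with $\alpha<a$ and $\beta>b$. One of its endpoints, say $e'$, is therefore an extreme point of $\Delta$ lying in $O_k$. The compact convex set $\operatorname{conv}(\Delta\setminus O_k)$ does not contain $e'$. Hence there is an open half-space $S'$ with $e'\in S'\cap\Delta\subset O_k$.

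By (E), some $p'\in G_k\cap(V\times W)$ satisfies $u[p'],v[p']\in S'$. Thus $p'\in H_k(\xi)\cap(V\times W)$, and (11) is proved. In particular, all $G_k$ are nonempty.

*Step 4. The tree.* By induction on $n$, we choose for each $s=(s_1,\dots,s_n)\in T$ a vector $x_s\in B_X$ and a point $p^s\in G_{s_n}$ such that

$$
x_{s|j}[p^s_i]\in I_{\min\{i,s_j,\dots,s_n\}}\qquad(1\le i\le s_n,\ 1\le j\le n).\tag{13}
$$

For $s=(l)$, take any $p^s\in A_l$ and apply (10).

Suppose that (13) holds for $s$, and let $l\ge1$. Define $h\in M^l$ by $h_i:=p^s_{\min\{i,s_n\}}$. Thus $h$ is obtained from $p^s$ by deleting final coordinates or by repeating the last one. By (9) and (11), $h\in G_l$. From (13) we get

$$
x_{s|j}[h_i]\in I_{\min\{i,s_j,\dots,s_n,l\}}\qquad(1\le i\le l,\ 1\le j\le n).
$$

These are finitely many open conditions on $h$, because the vectors $x_{s|j}$ belong to $X$. So they also hold at some point $p^{s^\frown l}\in A_l$. Choose $x_{s^\frown l}$ for this point by (10). This gives the remaining case $j=n+1$ of (13) for $s^\frown l$.

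Finally, put $x_s^*:=\rho(p^s_{s_n})$. Then (13) with $i=s_n$ is (1). So $X$ contains a parity tree, a contradiction. □

The passage from extreme points to small slices in Step 3 is the finite dimensional case of Choquet's lemma. Slices also underlie the criteria for strictly convex renormings in [13,15].

## 5 The biconjugate of a norm with smooth dual

A smooth dual norm need not have a strictly convex dual. We show, however, that the distances to the points of $X$ then detect every segment of $X^{**}$.

**Proposition 3** *Let $X$ be separable, with smooth dual norm. Then for every segment $[u,v]\subset X^{**}$ there is $x\in X$ such that $w\mapsto\|w-x\|$ is nonconstant on $[u,v]$.*

*Proof* Suppose not. By homogeneity,

$$
w\mapsto\|x+\lambda w\|\ \text{ is constant on }[u,v]\quad\text{for all }x\in X,\ \lambda>0.\tag{14}
$$

In particular, the line through $u$ and $v$ does not meet $X$.

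By the Hahn–Banach theorem, every subspace of $X$ has a smooth dual norm. Since $\ell_\infty$ has no equivalent smooth norm [4, Th. 9], $X$ contains no copy of $\ell_1$. So there are bounded sequences $(u_n)$ and $(v_n)$ in $X$ which $w^*$-converge to $u$ and $v$. Let $C\subset X$ be the closed convex hull of their terms.

These terms, together with $u$ and $v$, form a countable $w^*$-compact set, and every point of $\overline C^{w^*}$ is the barycenter of a probability on it. Let $\lambda$ be the mass of $\{u,v\}$. The point can then be written as

$$
x+\lambda w,\quad\text{where }x\in X,\ \lambda\ge0,\ w\in[u,v]\ \text{ and }\ x+\lambda[u,v]\subset\overline C^{w^*}.\tag{15}
$$

Put $g:=\frac12\|\cdot\|^2+\iota_C$. Then $g^*$ is finite and Lipschitz on $X^*$. By (3), $g^{**}=\frac12\|\cdot\|^2+\iota_{\overline C^{w^*}}$. By (5) and the smoothness of the dual norm, $\partial g^*$ is single-valued.

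Let $H:=\{x^*\in X^*\mid\langle x^*,v-u\rangle=0\}$ and let $x^*\in H$. Write the element of $\partial g^*(x^*)$ as in (15). If $\lambda>0$, then by (14) the whole segment $x+\lambda[u,v]$ minimizes $g^{**}-\langle x^*,\cdot\rangle$, which is impossible. Hence $\partial g^*(H)\subset X$.

Let $\varphi:=g^*|_H$, and let $q:X^{**}\to H^*$ be the restriction map. It is a quotient map with kernel $\mathbb R(v-u)$, so $q(X)$ is closed. Since $g^*$ is continuous, $\partial\varphi(x^*)=q(\partial g^*(x^*))\subset q(X)$ for $x^*\in H$. By the Brøndsted–Rockafellar theorem [22, Sect. 3.1], $\operatorname{dom}\varphi^*$ lies in the norm closure of the range of $\partial\varphi$, and hence in $q(X)$.

But $\varphi^*(qu)\le g^{**}(u)<\infty$. So $u\in X+\mathbb R(v-u)$, that is, the line through $u$ and $v$ meets $X$. This is a contradiction. □

**Theorem 1** *For a separable Banach space $X$ the following are equivalent:*

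(a) *some $f\in\mathcal C(X)$ has a strictly convex second conjugate on $X^{**}$;*

(b) *$X$ has an equivalent norm whose bidual norm is strictly convex;*

(c) *$X$ has an equivalent norm whose dual norm is smooth;*

(d) *$X$ contains no parity tree.*

*Proof* Propositions 1 and 2 give (a) ⇔ (d). Lemma 2 gives (a) ⇒ (b), and (b) ⇒ (c) is clear. Assume (c), and let $(d_n)$ be dense in $X$. By Proposition 3, the functions $\|\cdot-d_n\|$ satisfy the hypothesis of Lemma 1, which yields (a). □

When $X^*$ is separable, (a) follows from Lemma 1 applied to a dense sequence of functionals. So spaces with separable dual contain no parity tree. Neither does the James tree space, for which Hájek [10] established (b).

The separability of $X$ is essential. Let $X=c_0(I)$ with $I$ uncountable. Every separable subspace of $X$ has separable dual, so (d) holds. But (b) and (c) fail by [4, Ths. 8 and 9].

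The implication (c) ⇒ (b) is useful when the dual is known and the bidual is not.

**Corollary 1** *Let $X$ be separable and $1<p<\infty$. If $X$ has an equivalent norm with strictly convex bidual norm, then so does $L_p([0,1],X)$.*

*Proof* Give $X$ a norm with smooth dual norm, and let $1/p+1/p'=1$. The dual of $L_p([0,1],X)$ is the space of $w^*$-measurable functions $\phi:[0,1]\to X^*$ with finite norm $(\int\|\phi(t)\|^{p'}dt)^{1/p'}$; see [2, Sect. 1.5]. This norm is smooth by dominated convergence. Apply Theorem 1. □

## 6 The smoothness of biconjugates

Applied to a separable dual $X^*$, Theorem 1 produces a norm which need not be a dual norm. The next result removes this defect.

**Proposition 4** *Let $X^*$ be separable. If $X^*$ has an equivalent norm with strictly convex bidual norm, then it has an equivalent dual norm with the same property.*

*Proof* Let $\psi$ be the given norm on $X^*$, and let $K\subset X^{**}$ be its dual unit ball. Choose $r$ with $K\subset rB_{X^{**}}$, and fix a metric for the weak* topology of $rB_{X^{**}}$. By Goldstine's theorem there are finite sets $F_n\subset rB_X$ which converge to $K$ in the associated Hausdorff distance. The $w^*$-closure of $F:=\bigcup_nF_n$ is $F\cup K$. Put

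$$
p(x^*):=\sup_{x\in F}\langle x,x^*\rangle=\max_{u\in F\cup K}\langle x^*,u\rangle .
$$

Then $p\in\mathcal C(X^*)$ is $w^*$-lsc, and $p^*$ is the indicator of the $w^*$-closed convex hull of $F\cup K$.

Since $F$ is countable and $K$ is convex and $w^*$-compact, the barycenter of a probability on $F\cup K$ is a norm convergent convex series of points of $F$ and one point of $K$. Therefore

$$
p^{**}(\eta)=\max\{p(\pi\eta),\,\psi^{**}(\eta)\}\qquad(\eta\in X^{***}),\tag{16}
$$

where $\pi:X^{***}\to X^*$ is the restriction to $X$.

Let $(d_n)$ be dense in $X$ and $(d_n^*)$ be dense in $X^*$. Consider the $w^*$-lsc functions $\langle d_n,\cdot\rangle$ and $p(\cdot-d_n^*)$ on $X^*$. Suppose that all their second conjugates are constant on a segment $J\subset X^{***}$. Then $\pi$ takes a single value $x^*$ on $J$, so at most one point of $J$ belongs to $X^*$. After shortening $J$, we may assume that its $\psi^{**}$-distance $\delta$ from $X^*$ is positive.

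Choose $n$ with $p(x^*-d_n^*)<\delta$. By (16), $p^{**}(\eta-d_n^*)=\psi^{**}(\eta-d_n^*)$ for $\eta\in J$. So the strictly convex norm $\psi^{**}$ is constant on $J-d_n^*$, which is impossible. Lemmas 1 and 2 now give the required dual norm. □

**Theorem 2** *For a separable Banach space $X$ the following are equivalent:*

(a) *$X$ has an equivalent norm whose bidual norm is smooth;*

(b) *$X$ has an equivalent norm whose third dual norm is strictly convex;*

(c) *$X^*$ is separable and contains no parity tree.*

*Proof* Clearly (b) ⇒ (a). Assume (a). The separability of $X^*$ is known (see [20]), and we recall the reason. The derivative of the bidual norm is norm-to-weak* continuous, so its restriction to the unit sphere of $X$ is a norm-to-weak continuous map into $X^*$. Its range spans a separable subspace, which is dense by the Bishop–Phelps theorem. Theorem 1 applied to $X^*$ now gives (c). Finally, (c) ⇒ (b) follows from Theorem 1 and Proposition 4. □

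**Corollary 2** *Let $X$ be a Banach space such that $X^{**}/X$ is separable. Then $X$ has an equivalent norm for which $X^{***}$ is strictly convex and $X^{**}$ is smooth.*

*Proof* By Valdivia's theorem [21], $X=X_1\oplus X_2$ with $X_1$ reflexive and $X_2^{**}$ separable. The space $X_2^*$ has separable dual, so it contains no parity tree, and Theorem 2 applies to $X_2$. The reflexive space $X_1$ has an equivalent norm with strictly convex dual norm [5]. Take the $\ell_2$-sum of the two norms. □

Smith obtained a smooth bidual for separable spaces with $\dim X^{**}/X=1$ in [17], and a strictly convex third dual for the James space in [18]. Corollary 2 contains both statements.

A norm as in Theorem 2 (a) smooths all second conjugates. For $f\in\Gamma(X)$, put $f_n:=f\Box n\|\cdot\|^2$. By [23, Prop. 4 (ii)], $f_n^{**}=f^{**}\Box n\|\cdot\|^2$, with exact convolution. So the functions $f_n^{**}$ are Gâteaux differentiable on all of $X^{**}$, and they increase pointwise to $f^{**}$.

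## 7 The biconjugates on a space with weakly compactly generated bidual

Besides the absence of $\ell_1$, the conditions of Theorem 1 imply that $(B_{X^{**}},w^*)$ is fragmentable, by Ribarska's theorem [16]. This excludes, for example, the James function space of [12], whose bidual ball contains the split interval. However, both necessary conditions already follow from the existence of some equivalent smooth norm on $X^*$, dual or not. Likewise, the criteria of [13,15] yield dual norms on $X^{**}$ which need not be bidual norms. The next result shows that this distinction matters.

**Theorem 3** *There is a separable Banach space $X$ which contains a parity tree and satisfies $X^{**}=X\oplus R$ with $R$ reflexive. Consequently:*

(i) *$X^*$ has an equivalent Fréchet smooth norm whose dual norm is locally uniformly rotund, but $X^*$ has no equivalent smooth dual norm;*

(ii) *there is a Banach space $Z$, with $Z^*$ separable and $Z^{**}/Z$ reflexive, which has no equivalent norm with smooth bidual norm.*

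*Proof* *Step 1. A compact space.* Let $s$ be a finite (possibly empty) or infinite sequence of positive integers, and let $N\in\{1,2,\dots,\infty\}$. Define $\gamma_{s,N}\in\{-1,0,1\}^T$ by

$$
\gamma_{s,N}(s|j):=(-1)^{\min(\{N\}\cup\{s_i\,\mid\, i\ge j\})}
$$

on the nonempty finite initial parts of $s$, and by $0$ elsewhere. Let $Q$ be the set of all these points.

The set $Q$ is closed. Indeed, suppose that $\gamma_{s^k,N_k}\to\gamma$. The support of $\gamma$ is the set of nonempty finite initial parts of some sequence $s$. For large $k$, choose finite $n_k$ with $s^k|n_k=s|n_k$ and $n_k\to|s|$. Put $N_k':=\min(\{N_k\}\cup\{s_i^k\mid i>n_k\})$, and pass to a subsequence along which $N_k'\to N\le\infty$. For fixed $j$ and large $k$, the exponent of $\gamma_{s^k,N_k}$ at $s|j$ is $\min\{N_k',s_j,\dots,s_{n_k}\}$. It eventually equals the exponent of $\gamma_{s,N}$ there. So $\gamma=\gamma_{s,N}$.

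The set $Q_0$ of finitely supported points is dense in $Q$. Its complement is the disjoint union of the sets $Q_\sigma:=\{\gamma_{\sigma,N}\mid N\le\infty\}$, where $\sigma$ ranges over the infinite sequences.

*Step 2. The coordinate functions.* Let $E:=C(Q)$ and $e_r(\gamma):=\gamma(r)$ for $r\in T$. We regard bounded Borel functions on $Q$ as elements of $E^{**}$, isometrically.

Fix an infinite $\sigma$. The sequence $(e_{\sigma|j}(\gamma))_j$ is eventually zero if $\gamma\notin Q_\sigma$. It is eventually constant if $\gamma=\gamma_{\sigma,N}$ with $N<\infty$, because the exponent is then bounded and nondecreasing. Split the indices $j$ into two classes according to the sign of $\gamma_{\sigma,\infty}(\sigma|j)$. Along each class which is infinite, $e_{\sigma|j}$ converges pointwise, hence weak*, to a function supported by $Q_\sigma$.

Let $V$ consist of all these limits, at most two for each $\sigma$, together with $0$. A bounded sequence of disjointly supported Borel functions is weakly null in $E^{**}$. Hence $V$ is weakly compact.

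The $w^*$-closure of $\{e_r\mid r\in T\}$ is $\{e_r\mid r\in T\}\cup V$. To see this, let $\mathcal U$ be a free ultrafilter on $T$. If $\mathcal U$ contains a branch $\{\sigma|j\mid j\ge1\}$, then $\lim_{\mathcal U}e_r\in V$ by the above. Suppose that it contains no branch, and let $\mu\in E^*$ and $\varepsilon>0$. Incomparable nodes give disjointly supported functions. So the set $\{r\mid\int|e_r|\,d|\mu|\ge\varepsilon\}$ has at most $\|\mu\|/\varepsilon$ pairwise incomparable elements, and it is covered by finitely many branches. It does not belong to $\mathcal U$, and therefore $\lim_{\mathcal U}e_r=0$.

Let $W\subset E$ and $U\subset E^{**}$ be the norm closed absolutely convex hulls of $\{e_r\}$ and of $V$. By Krein's theorem, $U$ is weakly compact. Splitting a representing probability into its part on $\{\pm e_r\}$ and the remainder, we obtain

$$
U\subset\overline W^{w^*}\subset W+U.\tag{17}
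$$

Let $F$ be the closed linear span of $V$. Its elements vanish on the dense set $Q_0$. Hence $E\oplus F$ is closed in $E^{**}$, and the projection $P:E\oplus F\to E$ along $F$ has norm one.

*Step 3. The space.* We use the construction of Davis, Figiel, Johnson and Pełczyński [3, Lem. 1]. Let $\|\cdot\|_n$ be the gauge of $2^nW+2^{-n}B_E$, and put

$$
X:=\Big\{x\in E\ \Big|\ \|x\|_X^2:=\sum_{n\ge1}\|x\|_n^2<\infty\Big\}.
$$

This construction gives a Banach space whose unit ball contains the generating set, and the space is reflexive whenever that set is weakly compact. Let $\kappa:X\to E$ be the inclusion, which is bounded. The vectors $e_s\in B_X$ and the functionals $\kappa^*\delta_{\gamma_{s,\infty}}$ form a parity tree, with $a=-1/2$ and $b=1/2$.

The diagonal map embeds $X$ isometrically in the $\ell_2$-sum of the spaces $(E,\|\cdot\|_n)$, so $X$ is separable. Its second adjoint is also an isometry. Thus

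$$
\|u\|^2=\sum_n\|\kappa^{**}u\|_n^2\qquad(u\in X^{**}),\tag{18}
$$

where $\|\cdot\|_n$ on $E^{**}$ has unit ball $B_n:=2^n\overline W^{w^*}+2^{-n}B_{E^{**}}$. By (17) and (18), $\kappa^{**}(B_{X^{**}})$ lies within $2^{-n}$ of $E\oplus F$ for every $n$. So $\kappa^{**}(X^{**})\subset E\oplus F$. Moreover, for $z\in B_n\cap(E\oplus F)$, (17) gives

$$
Pz\in2^nW+2^{-n}B_E,\qquad z-Pz\in2^nU+2^{1-n}B_F.\tag{19}
$$

The first relation in (19), together with (18), shows that $P\kappa^{**}u\in X$ for all $u\in X^{**}$. Hence $X^{**}=X\oplus R$, where $R:=(\kappa^{**})^{-1}(F)$.

By (17) and the second relation in (19), the norm $\|\cdot\|_n$ on $F$ agrees up to a factor $2$ with the gauge of $2^nU+2^{-n}B_F$. By (18), $R$ therefore embeds isomorphically in the space obtained by the same construction from the weakly compact set $U\subset F$. So $R$ is reflexive.

*Step 4. The consequences.* A Banach space whose dual is weakly compactly generated has an equivalent norm whose dual norm is locally uniformly rotund, and such a norm is Fréchet smooth; see [7] or [5, Chap. VII]. This applies to $X^*$, since $X\oplus R$ is weakly compactly generated. Together with Theorem 1, this proves (i).

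Being reflexive, $R$ is $w^*$-closed in $X^{**}$. Let $Z\subset X^*$ be its preannihilator. Then $Z^*=X^{**}/R$ is isomorphic to $X$. Under the induced isomorphism between $Z^{**}$ and $X^*$, the quotient $Z^{**}/Z$ corresponds to $X^*/Z$, whose dual is $R$. So $Z^{**}/Z$ is reflexive, and (ii) follows from Theorem 2. □

In particular, the separability of $X^{**}/X$ in Corollary 2 cannot be replaced by reflexivity, even when $X^*$ is separable.

## References

1. Borwein, J.M., Vanderwerff, J.D.: On the continuity of biconjugate convex functions. Proc. Am. Math. Soc. **130**, 1797–1803 (2002)
2. Cembranos, P., Mendoza, J.: Banach spaces of vector-valued functions. Lecture Notes in Math. 1676, Springer, Berlin (1997)
3. Davis, W.J., Figiel, T., Johnson, W.B., Pełczyński, A.: Factoring weakly compact operators. J. Funct. Anal. **17**, 311–327 (1974)
4. Day, M.M.: Strict convexity and smoothness of normed spaces. Trans. Am. Math. Soc. **78**, 516–528 (1955)
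5. Deville, R., Godefroy, G., Zizler, V.: Smoothness and renormings in Banach spaces. Longman, Harlow (1993)
6. Dixmier, J.: Sur un théorème de Banach. Duke Math. J. **15**, 1057–1071 (1948)
7. Fabian, M.: On a dual locally uniformly rotund norm on a dual Vašák space. Studia Math. **101**, 69–81 (1991)
8. Fitzpatrick, S.P., Simons, S.: On the pointwise maximum of convex functions. Proc. Am. Math. Soc. **128**, 3553–3561 (2000)
9. Friedberg, R.: A criterion for completeness of degrees of unsolvability. J. Symb. Log. **22**, 159–160 (1957)
10. Hájek, P.: Dual renormings of Banach spaces. Comment. Math. Univ. Carolin. **37**, 241–253 (1996)
11. Hájek, P., Montesinos, V., Zizler, V.: Geometry and Gâteaux smoothness in separable Banach spaces. Oper. Matrices **6**, 201–232 (2012)
12. Lindenstrauss, J., Stegall, C.: Examples of separable spaces which do not contain $\ell_1$ and whose duals are non-separable. Studia Math. **54**, 81–105 (1975)
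13. Moltó, A., Orihuela, J., Troyanski, S., Zizler, V.: Strictly convex renormings. J. Lond. Math. Soc. **75**, 647–658 (2007)
14. Odell, E., Rosenthal, H.P.: A double-dual characterization of separable Banach spaces containing $\ell^1$. Israel J. Math. **20**, 375–384 (1975)
15. Orihuela, J., Smith, R.J., Troyanski, S.: Strictly convex norms and topology. Proc. Lond. Math. Soc. **104**, 197–222 (2012)
16. Ribarska, N.K.: The dual of a Gâteaux smooth Banach space is weak star fragmentable. Proc. Am. Math. Soc. **114**, 1003–1008 (1992)
17. Smith, M.A.: A smooth, non-reflexive second conjugate space. Bull. Aust. Math. Soc. **15**, 129–131 (1976)
18. Smith, M.A.: Rotundity and smoothness in conjugate spaces. Proc. Am. Math. Soc. **61**, 232–234 (1976)
19. Solecki, S.: Decomposing Borel sets and functions and the structure of Baire class 1 functions. J. Am. Math. Soc. **11**, 521–550 (1998)
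20. Sullivan, F.: Geometrical properties determined by the higher duals of a Banach space. Illinois J. Math. **21**, 315–331 (1977)
21. Valdivia, M.: On a class of Banach spaces. Studia Math. **60**, 11–13 (1977)
22. Zălinescu, C.: Convex analysis in general vector spaces. World Scientific, Singapore (2002)
23. Zălinescu, C.: On the second conjugate of several convex functions in general normed vector spaces. J. Glob. Optim. **40**, 475–487 (2008)
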